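# Three States Suffice for Strongly Consistent Identification of Constrained Finite-State Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kieffer showed that one can decide, with finitely many errors almost surely, whether an arbitrary stationary ergodic source belongs to a given constrained finite-state model class. We ask how much of the data such a decision rule has to remember. A deterministic machine with a clock and three states is shown to suffice, however many hidden states the models have. Two states suffice only when the sole ergodic member of the class is a constant source. For order estimation among $r$ nested classes, with "none of them" as a further answer, the exact number of states is $r+2$, apart from a similar degenerate case. More generally, finite memory loses no strong consistency when all hypotheses but one consist of finite-state or $\psi$-mixing sources. The machines guess words in advance, at times arranged along lines over a finite field.

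**Index Terms**—Finite-state sources, finite memory, identification, order estimation, ergodic sources, Nikodym sets.

## I. INTRODUCTION

Let $X_1,X_2,\ldots$ be the output of an unknown stationary ergodic source with a finite alphabet. Kieffer [9] gave strongly consistent rules for deciding whether the source lies in a constrained finite-state model class, and for locating it in an increasing sequence of such classes. His rules compare codeword lengths computed from the whole sample. The models under test thus have bounded memory, while the tester does not. We ask whether a finite-state source can be recognized by a finite-state observer, and how many states the observer needs.

### A. Identification with Finite Memory

We measure memory as Cover [4] did. The observer knows the time $n$, but everything it knows about $X_1,\ldots,X_n$ must be held in a state taking finitely many values. Without the clock, even two nondegenerate coins cannot be told apart with vanishing error [7].

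Cover showed that four states suffice to decide whether the bias of a coin lies above or below a threshold. Koplowitz [10] showed that $m+1$ states are necessary and sufficient for $m$ hypotheses about a coin. Hirschler and Cover [8] used eight states to decide, outside a null set of biases, whether the bias is rational. See [3] for a survey. These results concern independent samples. Tests against general ergodic alternatives were developed by Kieffer [9], Nobel [11], and Ryabko [12], with no bound on memory.

Theorem 1 shows that three states solve Kieffer's identification problem in full, with no randomization and no assumption on the source beyond stationarity and ergodicity. As in [4] and [10], the machine changes its decision when a prescribed word appears at a prescribed time. Two difficulties arise that are absent for independent samples.

First, an ergodic source can be correlated with the schedule of guesses, and so avoid them. Drawing the schedule at random does not by itself help, since the exceptional set of schedules depends on the source and there are uncountably many sources. We use Dvir's polynomial method [5] to build one schedule that no stationary source can avoid.

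Second, an ergodic source outside the class can imitate a member over rare, arbitrarily long stretches, and the probabilities of these stretches need not be summable. We show that if each word favoring the class is guessed only once, these stretches cause only finitely many errors.

### B. Order Estimation with Finite Memory

Given classes $M^1\subset M^2\subset\cdots$, one wants the least $i$ for which the source lies in $M^i$. Theorem 2 gives a strongly consistent estimator whose states are the possible estimates together with one scratch state. It also determines the least number of states for finite chains of classes. The upper bounds rest on Theorem 3, which converts decision rules with unlimited memory into machines.

Section II states the results. Section III constructs the schedule that cannot be avoided, and Section IV determines when guesses succeed infinitely often. The theorems are proved in Section V.

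## II. STATEMENT OF PRINCIPAL RESULTS

### A. Notation

Fix a finite alphabet $A$ with $|A|\ge2$, and let $\mathbb N=\{1,2,\ldots\}$. Logarithms are to base two. A *source* is a probability measure $\mu$ on $A^\infty$, with coordinate process $X$ and shift $T$. "Ergodic" always includes "stationary," and $H(\mu)$ is the entropy rate. A source is *constant* if it is concentrated on a sequence $aaa\cdots$. We write
$$X(t,\ell)=(X_{t+1},\ldots,X_{t+\ell}),\qquad X^\ell=X(0,\ell).$$
For $W\subset A^\ell$ we abbreviate $\mu[X^\ell\in W]$ to $\mu(W)$, and likewise for single words. The $\sigma$-field generated by $X^s$ is $\mathcal F_s$.

### B. Constrained Finite-State Model Classes

A *finite-state source* is the law of the second component of a Markov chain $(U_n,X_n)$ on $\{1,\ldots,j\}\times A$ whose transition probabilities have the form $p(u,x\mid u')$, where $u'$ is the preceding hidden state. The initial distribution is arbitrary. A *constrained finite-state model class* $M$ consists of all the sources obtained when $j$ is fixed and $p$ ranges over a nonempty closed set. Put $\tau_M(w)=\sup_{\nu\in M}\nu(w)$.

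We use three results from [9], valid for every such class $M$.

**Fact 1** [9, Theorem 1]: There is a sequence of tests, the $n$th based on $X^n$, which under every ergodic $\mu$ almost surely decides correctly whether $\mu\in M$ for all large $n$.

**Fact 2** [9, Lemma A.2]: The sum $\sum_{w\in A^n}\tau_M(w)$ is bounded by a polynomial in $n$.

**Fact 3** [9, Propositions 1 and 2, proof of Proposition 3]: If $\mu\notin M$ is ergodic, then $-n^{-1}\log\tau_M(X^n)$ converges almost surely to a constant in $(H(\mu),\infty]$.

We also fix the length function $L$ of a universal code, such as the Lempel–Ziv code [13]. Thus $\sum_{w\in A^n}2^{-L(w)}\le1$ for each $n$, and $L(X^n)/n\to H(\mu)$ almost surely for every ergodic $\mu$.

### C. Machines

Let $D\subset\mathbb N$ be a set of answers. A *decision rule* is a sequence of maps $g_n:A^n\to D$. Let $f$ be a function on a family of sources. The rule is *strongly consistent* for $f$ if $g_n(X^n)\to f(\mu)$ almost surely for every $\mu$ in the family.

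A *machine* consists of a state set $S$, an initial state $S_0$, and maps $\delta_n:S\times A\to S$ and $o_n:S\to D$ for $n\in\mathbb N$. Its state and decision at time $n$ are
$$S_n=\delta_n(S_{n-1},X_n),\qquad Y_n=o_n(S_n).$$
All our machines are deterministic, so each defines a decision rule.

### D. Identification

A machine *identifies* $M$ if it is strongly consistent, on the family of all ergodic sources, for the function equal to $1$ on $M$ and $2$ off $M$.

**Theorem 1:** Let $M$ be a constrained finite-state model class.

a) For every $\alpha\in(0,1)$ there is a three-state machine that identifies $M$ and satisfies
$$\mu[Y_n=1\text{ for all }n]\ge1-\alpha\quad\text{for every ergodic }\mu\in M. \tag{2.1}$$

b) Some two-state machine identifies $M$ if and only if $M$ has exactly one ergodic member and that member is constant.

**Discussion:** For example, three states decide whether an ergodic source is a hidden Markov source with at most a million states. If the output map may not depend on time, our construction uses four states: one bit holds the decision and one bit is scratch.

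Only memory of the data is counted here. The maps $\delta_n$ are fixed in advance, and all maximization of likelihoods goes into preparing them. We make no claim of computational efficiency or of fast convergence.

### E. Order Estimation

For an increasing chain of classes $M^i$, let $\operatorname{ord}(\mu)$ be the least $i$ with $\mu\in M^i$. If there is none, put $\operatorname{ord}(\mu)=\infty$ for an infinite chain and $\operatorname{ord}(\mu)=r+1$ for a chain of $r$ classes.

**Theorem 2:** Let the $M^i$ be constrained finite-state model classes.

a) For an infinite chain, some machine with state set $\mathbb N\cup\{*\}$ is strongly consistent for $\operatorname{ord}$ on all ergodic sources. Its decision equals its state whenever the state is not $*$.

b) Let $M^1\subset\cdots\subset M^r$, and suppose each $i\le r$ is the order of some ergodic source. The least number of states of a machine that is strongly consistent for $\operatorname{ord}$ on all ergodic sources is $r+2$, with one exception. If each $i\le r$ is the order of exactly one ergodic source, and all these sources are constant, the least number is $r+1$.

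### F. A Conversion Theorem

Call an ergodic source $\mu$ *regular* if there are $C\ge1$ and $h\in\mathbb N$ with the following properties.

R.1) For all $\Gamma\in\mathcal F_s$, all $t\ge s+h$, and all events $F$,
$$\mu(\Gamma\cap T^{-t}F)\le C\mu(\Gamma)\mu(F).$$

R.2) For each cylinder $\Gamma$ with $\mu(\Gamma)>0$ there are a probability measure $\lambda\le C\mu$ and a number $t_0$ such that
$$\mu(T^{-t}F\mid\Gamma)\ge\lambda(F)/2$$
for all events $F$ and all multiples $t\ge t_0$ of $h$.

Every ergodic finite-state source is regular (Lemma A.1). So is every $\psi$-mixing source: take $C=2$, $\lambda=\mu$, and a gap $h$ at which the mixing coefficient is at most $1/2$.

**Theorem 3:** Let $D=\{1,\ldots,\omega\}$ with $2\le\omega<\infty$, or let $D=\mathbb N$ and $\omega=\infty$. Let $f$ map a family of ergodic sources into $D\cup\{\omega\}$, and suppose that $\mu$ is regular whenever $f(\mu)\ne\omega$. If some decision rule is strongly consistent for $f$, then so is some machine with state set $D\cup\{*\}$. Its decision equals its state whenever the state is not $*$.

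**Discussion:** The hypotheses need not be closed, the number of hidden states need not be bounded, and the constants $C,h$ may vary with the source. Applied to the test of [8], the theorem replaces eight states by three, or by four with a fixed output map. We do not know whether regularity can be dropped altogether.

## III. A STRING THAT MEETS EVERY STATIONARY PROCESS

Suppose we must guess letters of an unknown stationary process over a large alphabet $B$. All guesses are fixed in advance, and we want at least one to be right.

The arrangement matters. Suppose we list the letters in order, each $m$ times in succession. Against the periodic repetition of this same string, with a uniformly random phase, we succeed with probability less than $2/|B|$, however large $m$ is. A better arrangement succeeds against every process with few repetitions.

**Proposition 1:** Let $0<\epsilon<1$. For every sufficiently large finite set $B$ there are a finite set $J$ of nonnegative integers and a map $\gamma:J\to B$, taking no value more than $|B|^\epsilon$ times, with the following property. For every stationary $B$-valued process $(Z_t)_{t\ge0}$ and every $W\subset B$,
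$$\Pr[Z_t=\gamma(t)\in W\text{ for some }t\in J]\ \ge\ \Pr[Z_0\in W]-\epsilon. \tag{3.1}$$

### A. A Bound of Nikodym Type

The following lemma is a standard consequence of Dvir's method [5]; see [6] for stronger estimates. We include its short proof.

**Lemma 1:** Let $q$ be prime and $I,U\subset\mathbb F_q^d$, with $|I|=\theta q^d$. Suppose that for each $y\in I$ there is a vector $v$ such that $y-av\in U$ for all nonzero $a\in\mathbb F_q$. Then
$$q^{-d}|U|\ge(\theta/2)^d/d!.$$

**Proof:** Assume $\theta>0$ and put $m=\lceil\theta q/2\rceil-1$, so that $m<\theta q/2\le q-1$. If $|U|<\binom{m+d}{d}$, some nonzero polynomial of degree at most $m$ vanishes on $U$. Its restriction to the line $a\mapsto y-av$ has $q-1>m$ roots, so it vanishes at each $y\in I$. The Schwartz–Zippel bound then gives $\theta\le m/q$, a contradiction. Hence
$$|U|\ge\binom{m+d}{d}\ge\frac{(m+1)^d}{d!}\ge\frac{(\theta q/2)^d}{d!}.\qquad\square$$

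### B. Proof of Proposition 1

Fix an integer $d\ge2$ with $2/(d-1)<\epsilon$. By Bertrand's postulate there is a prime $q$ with
$$|B|^{1/(d-1)}\le q\le4|B|^{1/(d-1)}.$$
Put
$$N=(2q)^d,\qquad c=(\epsilon/4)^d/d!,\qquad \eta=c\sqrt{\epsilon/2}.$$
Note that $c$ and $\eta$ do not depend on $B$.

*Step 1: A pattern that succeeds at a fixed fraction of its translates.* Assign to the letters $b\in B$ distinct vectors $v_b\in\mathbb F_q^d$ with first coordinate $1$. The additive map
$$\iota(u)=\sum_{i=1}^d u_i(2q)^{i-1}$$
is a bijection from $\{0,\ldots,2q-1\}^d$ to $\{0,\ldots,N-1\}$. If $u$ lies in this cube and $u\equiv av_b\pmod q$ with $a\ne0$, put $\gamma_0(\iota(u))=b$. This is unambiguous, since the first coordinate of $u$ determines $a$. Let $J_0$ be the domain of $\gamma_0$. Each letter is used $2^d(q-1)$ times.

Let $Q=\{0,\ldots,q-1\}^d$ and $Q'=\{q,\ldots,2q-1\}^d$, and identify each with $\mathbb F_q^d$ by reduction modulo $q$. Given $Z$ and $W$, define
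$$\xi_s=\mathbf 1\{Z_{s+t}=\gamma_0(t)\in W\text{ for some }t\in J_0\},$$
$$\theta_s=q^{-d}\,\bigl|\{y\in Q':Z_{s+\iota(y)}\in W\}\bigr|.$$

Suppose $y\in Q'$ and $Z_{s+\iota(y)}=b\in W$. For $a\neq0$, let $z\in Q$ be congruent to $y-av_b$. Then $y-z\in\{1,\ldots,2q-1\}^d$ and $\gamma_0(\iota(y-z))=b$. Since $\iota(z)+\iota(y-z)=\iota(y)$, it follows that $\xi_{s+\iota(z)}=1$. Lemma 1 therefore gives, on every sample path,
$$q^{-d}\sum_{z\in Q}\xi_{s+\iota(z)}\ge(\theta_s/2)^d/d!. \tag{3.2}$$

*Step 2: A few disjoint translates that represent all of them.* We use random sampling, in the manner of [1]. For $j=1,\ldots,q$, put $s_j=2N(j-1)$ and $t_j=s_j+\iota(z_j)$, where the $z_j$ are independent and uniform on $Q$. Consider the trigonometric polynomial
$$P(x)=\frac1q\sum_{j=1}^q\Bigl(e^{\mathrm it_jx}-q^{-d}\sum_{z\in Q}e^{\mathrm i(s_j+\iota(z))x}\Bigr).$$
For fixed $x$, Hoeffding's inequality shows that each of $|\operatorname{Re}P(x)|$ and $|\operatorname{Im}P(x)|$ exceeds $\eta/3$ with probability at most $2e^{-q\eta^2/18}$.

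Take $\lceil8\pi Nq/\eta\rceil$ equally spaced points of the circle. Their number is polynomial in $q$. So when $|B|$ is large, some choice of the $z_j$ makes $|P|\le\eta/2$ at all these points. Fix that choice. Since $|P'|\le4Nq$, we obtain
$$\sup_x|P(x)|\le\eta. \tag{3.3}$$

The sets $t_j+J_0$ are disjoint. Let $J$ be their union, and put $\gamma(t_j+t)=\gamma_0(t)$. Neither $J$ nor $\gamma$ depends on $Z$ or $W$. Each letter is used at most
$$2^dq^2\le2^{d+4}|B|^{2/(d-1)}$$
times, which is at most $|B|^\epsilon$ when $|B|$ is large.

*Step 3: The probability of success.* Put
$$\Psi=\frac1q\sum_j\xi_{t_j},\qquad \bar\Psi=\frac1{q^{d+1}}\sum_j\sum_{z\in Q}\xi_{s_j+\iota(z)},\qquad \bar\theta=\frac1q\sum_j\theta_{s_j}.$$
By (3.2) and convexity, $\bar\Psi\ge(\bar\theta/2)^d/d!$. Also $0\le\bar\theta\le1$ and $\mathbb E\bar\theta=\Pr[Z_0\in W]$. Hence
$$\Pr[\bar\Psi\ge c]\ge\Pr[\bar\theta\ge\epsilon/2]\ge\Pr[Z_0\in W]-\epsilon/2. \tag{3.4}$$

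The process $(\xi_s)$ is stationary. By Herglotz's theorem, $\mathbb E[\xi_s\xi_t]=\int e^{\mathrm i(s-t)x}\,\sigma(dx)$ for a measure $\sigma$ of mass $\mathbb E\xi_0^2\le1$. By (3.3),
$$\mathbb E(\Psi-\bar\Psi)^2=\int|P|^2\,d\sigma\le\eta^2.$$
Thus $\Pr[|\Psi-\bar\Psi|\ge c]\le\epsilon/2$. Together with (3.4), this gives $\Pr[\Psi>0]\ge\Pr[Z_0\in W]-\epsilon$, which is (3.1). $\square$

## IV. STAGES OF GUESSES

### A. Construction of the Stages

A *guess* is a pair $(t,w)$ with $w\in A^\ell$. It occupies the times $t+1,\ldots,t+\ell$, and it is *correct* if $X(t,\ell)=w$.

Suppose that for each $k\in\mathbb N$ we are given a set $G_k\subset A^k$ and a label, *up* or *down*. We construct stage $k$, a finite list of guesses occupying disjoint parts of a time interval $(b_{k-1},b_k]$. Start with $b_0=0$.

Choose an integer $n_k\ge\max(k,b_{k-1})$ and put
$$\ell_k=2kn_k+k-1.$$
We take $n_k$ large enough that Proposition 1 applies with $\epsilon=1/(3k)$ and $B=A^{\ell_k}$. A word of length $\ell_k$ has $2kn_k$ subwords of length $k$, counted by position. Let $W_k$ be the set of words of length $\ell_k$ for which at least half of these subwords lie in $G_k$.

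- In an *up stage*, take $J,\gamma$ from Proposition 1. The guesses are $(b_{k-1}+t\ell_k,\gamma(t))$ for those $t\in J$ with $\gamma(t)\in W_k$.
- In a *down stage*, list the words of $W_k$ as $w_1,w_2,\ldots$, each once. The guesses are $(2i\,k!\,\ell_k,\,w_i)$.

Finally, choose $b_k>b_{k-1}$ so that all these guesses end by time $b_k$.

Let $E_k$ be the event that some guess of stage $k$ is correct; we then say that the stage *succeeds*. An up stage uses each word at most $|A|^{\ell_k/(3k)}\le|A|^{n_k}$ times. For an up stage and any stationary $\mu$, Proposition 1 and the union bound therefore give
$$\mu(W_k)-\frac1{3k}\ \le\ \mu(E_k)\ \le\ |A|^{n_k}\mu(W_k). \tag{4.1}$$
For either kind of stage, Markov's inequality gives
$$1-\mu(W_k)\le2\,(1-\mu(G_k)). \tag{4.2}$$

### B. Which Stages Succeed Infinitely Often

Given $\mu$, call a set $K$ of stages *favored* if it is infinite and $\mu(G_k)\to1$ along $K$. Call it *disfavored* if, almost surely, $X^k\in G_k$ for only finitely many $k\in K$.

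**Proposition 2:** Let $\mu$ be ergodic and let $K$ be a set of stages. The following hold almost surely.

a) If $K$ is a favored set of up stages, infinitely many of them succeed.

b) If $K$ is a disfavored set of down stages, only finitely many of them succeed.

If $\mu$ is regular, the following also hold almost surely.

c) If $K$ is a disfavored set of up stages, only finitely many of them succeed.

d) If $K$ is a favored set of down stages, infinitely many of them succeed.

**Proof of a):** By (4.1) and (4.2), $\mu(E_k)\to1$ along $K$. Now use $\mu(\limsup E_k)\ge\limsup\mu(E_k)$.

**Proof of b):** All stage indices in this part range over $K$. The sum $\sum\mu(W_k)$ may diverge, so we charge the successes to a family of disjoint events. The wide separation of the stages plays the role of the cone condition for moving averages [2].

Let
$$V_k=\{X(t,\ell_k)\in W_k\text{ for some }0\le t\le b_{k-1}\}.$$
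We first show that only finitely many $V_k$ occur. Since $K$ is disfavored, there is $k_0$ such that the event
$$F=\bigcup_{k\ge k_0}\{X^k\in G_k\}$$
has $\mu(F)<1/4$. Suppose $k\ge k_0$ and $V_k$ occurs. Since $b_{k-1}\le n_k$, at least $kn_k$ of the integers $s\in[0,4kn_k)$ satisfy $T^sX\in F$. By the ergodic theorem, this almost surely happens for only finitely many $k$.

Next consider the disjoint events
$$\Lambda_k=\{X^{\ell_k}\in W_k,\ \ X^{\ell_j}\notin W_j\text{ for all }j>k\},$$
and put $E_k'=E_k\setminus\bigcup_{j>k}V_j$. On $E_k'$, let $(t,w)$ be a correct guess of stage $k$. For every $j>k$ we have $t\le b_k\le b_{j-1}$, and so $X(t,\ell_j)\notin W_j$. Consequently
$$T^tX\in\Lambda_k\cap\{X^{\ell_k}=w\}.$$
Each word is guessed only once in the stage, so stationarity gives
$$\mu(E_k')\le\sum_{w\in W_k}\mu\bigl(\Lambda_k\cap\{X^{\ell_k}=w\}\bigr)=\mu(\Lambda_k).$$
Hence $\sum_k\mu(E_k')\le1$, and almost surely only finitely many $E_k'$ occur. As only finitely many $V_j$ occur, the same holds for the $E_k$.

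**Proof of c):** We may assume that $K$ is infinite. Then $\mu(G_k)\to0$ along $K$. Take $k\in K$ so large that $k\ge h$ and $C\mu(G_k)\le(4|A|)^{-2}$.

Divide the $2kn_k$ subwords of length $k$ of $X^{\ell_k}$ into $2k$ groups, according to position modulo $2k$. Each group has $n_k$ subwords, separated by gaps of length $k$. If $X^{\ell_k}\in W_k$, then in some group at least half of the subwords lie in $G_k$. By R.1), any $m$ specified subwords of a group all lie in $G_k$ with probability at most $(C\mu(G_k))^m$. Therefore
$$\mu(W_k)\le2k\,2^{n_k}(C\mu(G_k))^{n_k/2}\le2k\,(2|A|)^{-n_k}.$$
By (4.1), $\mu(E_k)\le2k\,2^{-k}$. The Borel–Cantelli lemma completes the proof.

**Proof of d):** Let $N_k$ be the number of correct guesses in stage $k$. Fix a cylinder $\Gamma$ with $\mu(\Gamma)>0$, and take $\lambda,t_0$ from R.2). For large $k\in K$, the guess times are multiples of $h$ exceeding $t_0$. By R.2) and (4.2),
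$$\mathbb E[N_k\mid\Gamma]\ge\tfrac12\lambda(W_k)\ge\tfrac12\bigl(1-C(1-\mu(W_k))\bigr)\ge\tfrac13$$
for large $k\in K$.

For large $k$, the guesses are also separated from one another, and from the coordinates of $\Gamma$, by gaps of at least $h$. By R.1),
$$\mathbb E[N_k^2\mid\Gamma]\le C\mu(W_k)+C^2\mu(W_k)^2\le2C^2.$$
The Cauchy–Schwarz inequality now gives $\mu(E_k\mid\Gamma)\ge1/(18C^2)$ for large $k\in K$.

Thus the event that infinitely many stages of $K$ succeed has conditional probability at least $1/(18C^2)$ given any cylinder of positive measure. By Lévy's zero–one law, it has probability one. $\square$

## V. PROOFS OF PRINCIPAL RESULTS

**Proof of Theorem 3:** Let $(g_k)$ be strongly consistent for $f$. Call $a$ a *level* if both $a$ and $a+1$ belong to $D$. Give each stage $k$ a level $a_k$ and a label, up or down, so that every combination occurs infinitely often.

- An up stage has *origin* $a_k$, *destination* $a_k+1$, and $G_k=\{w\in A^k:g_k(w)>a_k\}$.
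- A down stage has origin $a_k+1$, destination $a_k$, and $G_k=\{w\in A^k:g_k(w)\le a_k\}$.

Construct the stages as in Section IV. The machine starts in state $1$. It processes a guess $(t,w)$ of stage $k$, where $w=(w_1,\ldots,w_{\ell_k})$ and $\ell_k\ge2$, as follows.

1. At time $t+1$, it moves from the origin to $*$ if $X_{t+1}=w_1$.
2. At time $t+i$, for $2\le i\le\ell_k$, it moves from $*$ back to the origin if $X_{t+i}\ne w_i$.
3. At time $t+\ell_k$, it moves from $*$ to the destination if $X_{t+\ell_k}=w_{\ell_k}$.

In all other cases the state is unchanged. In state $*$ the decision is the origin of the current stage. In any other state it is the state itself.

Put $R_k=S_{b_k}\in D$. If $R_{k-1}$ is the origin of stage $k$ and the stage succeeds, then $R_k$ is its destination. Otherwise $R_k=R_{k-1}$. Every decision during the stage is $R_{k-1}$ or $R_k$. It therefore suffices to show that $R_k\to c$ almost surely, where $c=f(\mu)$.

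Since $g_k(X^k)\to c$, parts a) and b) of Proposition 2 give the following, almost surely.

(i) At each level $a<c$, infinitely many up stages and only finitely many down stages succeed.

If $c=\omega$, there are no other levels. If $c\ne\omega$, then $\mu$ is regular. The set of all up stages with level at least $c$ is then disfavored, and the down stages at each such level are favored. Parts c) and d) give the following, almost surely.

(ii) Only finitely many up stages with level at least $c$ succeed in total. At each level $a\ge c$, infinitely many down stages succeed.

Suppose $c$ is finite. By (i) and (ii), after some stage every change in $R_k$ is a step toward $c$. Moreover, whenever $R_k\ne c$, another change eventually occurs. Hence $R_k=c$ for all large $k$.

Suppose $c=\infty$, and fix $m$. By (i), after some stage there are no downward moves at levels below $m$. From then on, $R_k$ eventually reaches a value at least $m$ and never again falls below $m$. Hence $R_k\to\infty$. $\square$

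**Proof of Theorem 2:** Take a test from Fact 1 for each $M^i$. Let $g_n$ be the least $i\le n$ whose test accepts at time $n$. If there is none, let $g_n=n+1$ for an infinite chain and $g_n=r+1$ for a finite one. Then $g_n(X^n)\to\operatorname{ord}(\mu)$ almost surely for every ergodic $\mu$. Theorem 3 and Lemma A.1 now give part a), and show that $r+2$ states suffice in part b).

For the lower bound, suppose a machine with at most $r+1$ states is strongly consistent. Each of the values $1,\ldots,r+1$ is the order of some ergodic source; for the last value, use Lemma A.2. So $o_n$ is onto for all large $n$. The machine therefore has exactly $r+1$ states, and after renaming them we may assume $Y_n=S_n$ for all large $n$.

Fix $i\le r$. Let $A_i$ be the set of letters having positive probability under some ergodic source of order $i$. We claim that there is $n_0$ such that
$$\delta_n(i,a)=i\quad\text{for all }a\in A_i,\ n>n_0. \tag{5.1}$$
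Otherwise some $a\in A_i$ satisfies $\delta_n(i,a)\ne i$ at infinitely many times $n$. Choose an ergodic $\mu$ of order $i$ with $\mu(a)>0$. With probability at least $\mu(a)$, we have $X_n=a$ at infinitely many of these times. At each of them, $S_{n-1}\ne i$ or $S_n\ne i$. This contradicts consistency and proves (5.1).

Consistency also provides a word over $A_i$, of length greater than $n_0$, that leads to state $i$. Let $\nu$ be any ergodic source whose words of positive probability are exactly the words over $A_i$. By (5.1), $Y_n\to i$ with positive $\nu$-probability, and so $\nu\in M^i$. Lemma A.2 forces $|A_i|=1$. As this holds for every $i\le r$, we are in the exceptional case.

In that case, let $a_i$ be the letter of the constant source of order $i$. The following machine has $r+1$ states and is strongly consistent. The first letter sends it to state $i$ if that letter is $a_i$, and to state $r+1$ if it is none of the $a_i$. Thereafter it moves from $i\le r$ to $r+1$ on any letter other than $a_i$, and it never leaves $r+1$. $\square$

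**Proof of Theorem 1:** The class $M$ has an ergodic member, obtained by running one of its transition functions in equilibrium on a recurrent class. Part b) is therefore the case $r=1$ of Theorem 2 b).

For part a), apply the construction of Theorem 3 with $D=\{1,2\}$ to the rule of Fact 1, with two changes. Require also that $n_k\ge k+\log(1/\alpha)$. In the up stages, replace $W_k$ by the code-based set
$$W_k'=\bigl\{w\in A^{\ell_k}:\ \tau_M(w)\le(2|A|)^{-n_k}\,2^{-L(w)}\bigr\}.$$
The analysis of the down stages is unaffected, and (4.1) holds with $W_k'$ in place of $W_k$.

If $\mu\in M$ is ergodic, Kraft's inequality gives $\mu(W_k')\le(2|A|)^{-n_k}$. Each up stage then has $\mu(E_k)\le\alpha2^{-k}$. So only finitely many up stages succeed, and with probability at least $1-\alpha$ none does. Since the machine starts in state $1$, this gives (2.1).

If $\mu\notin M$ is ergodic, then Fact 3, the universality of $L$, and $n_k/\ell_k\to0$ give $\mu(W_k')\to1$. By (4.1), infinitely many up stages succeed almost surely.

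Statements (i) and (ii) in the proof of Theorem 3 thus remain true, and the machine identifies $M$. To make the output map independent of time, replace $*$ by two states, one for each origin. $\square$

## APPENDIX

**Lemma A.1:** Every ergodic finite-state source is regular.

**Proof:** Let $\mu$ have transition function $p$, and put $\Pi(u',u)=\sum_xp(u,x\mid u')$. For a distribution $\rho$ on the hidden states, let $P_\rho$ be the law of the output when $U_0$ has distribution $\rho$. The map $\rho\mapsto P_\rho$ is linear.

If $\rho$ is the law of $U_1$ in the given representation, stationarity gives $\mu=P_{\rho\Pi^t}$ for all $t\ge0$. Taking a Cesàro limit gives $\mu=P_\pi$ for a stationary distribution $\pi$ of $\Pi$. Decompose $\pi$ over the recurrent classes. An ergodic measure is extreme among stationary measures, so one class alone represents $\mu$. We may therefore assume that $\Pi$ is irreducible.

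Let $h$ be its period, and put $C=1/\min_u\pi(u)$. Then $P_\rho\le C\mu$ for every $\rho$. For $\Gamma\in\mathcal F_s$ of positive measure and $t\ge s$,
$$\mu(T^{-t}F\mid\Gamma)=P_{\rho_t}(F),$$
where $\rho_t=\rho_s\Pi^{t-s}$ is the conditional law of $U_t$ given $\Gamma$. This proves R.1).

Along multiples of $h$, the vectors $\rho_t$ converge to some $\rho_\infty$. Since there are finitely many hidden states, $\rho_t\ge\rho_\infty/2$ for all large such $t$. So R.2) holds with $\lambda=P_{\rho_\infty}$. $\square$

**Lemma A.2:** Let $M$ be a constrained finite-state model class, and let $A_0\subset A$ with $|A_0|\ge2$. There is an ergodic source outside $M$ whose words of positive probability are exactly the words over $A_0$.

**Proof:** Given $w\in A_0^n$, repeat $w$ periodically with a uniformly random phase. Independently at each time, with a small positive probability, replace the letter by a uniformly chosen letter of $A_0$. The resulting source is a factor of the product of an ergodic process and an i.i.d. process, so it is ergodic. Its words of positive probability are the words over $A_0$. If the noise is small enough, it gives $w$ probability at least $1/(2n)$.

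If all these sources belonged to $M$, then $\sum_{w\in A^n}\tau_M(w)\ge2^n/(2n)$ for every $n$, contrary to Fact 2. $\square$
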